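# Estimating copula densities below the Sobolev threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $p<2$, the known risk bound for the rank-based wavelet estimator of a bivariate copula density requires Besov smoothness $s>2/p-1$, as for an arbitrary density. It is shown that uniform margins can replace part of this smoothness. On anisotropic Besov balls with $p<2$, the mean integrated squared error can be made uniformly small if and only if the condition holds along the smoother of the two axes. For total variation loss and isotropic balls with $p<1$ in dimension $d$, the exact condition is $s>(d-1)(1/p-1)$, whereas arbitrary densities require $s>d(1/p-1)$. More generally, for $L_r$ loss with $1\le r<\infty$ and $p<r$, the minimax risk is found up to constants whenever it tends to zero, over an explicit range of balls of low regularity. This range includes every bivariate ball that contains a tail-dependent copula. A new exponent appears in the rate, and it is halved when the margins are unknown.

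*Key words:* Besov spaces; Copulas; Lower bounds; Minimax risk; Ranks.

## 1 Introduction

Let $X=(X_1,\dots,X_d)$ be a random vector with continuous margins $F_1,\dots,F_d$. By the theorem of Sklar (1959), its dependence structure is described by its copula, the law of $(F_1(X_1),\dots,F_d(X_d))$. Suppose that this law has a density $c$, to be estimated from $n$ independent copies of $X$. As the margins are rarely known, estimators are usually built from ranks.

For $d=2$, Genest, Masiello and Tribouley (2008) smooth the ranks by a wavelet projection. On a Besov ball with indices $s$ and $p\in[1,2]$, their Theorem 2 bounds the mean integrated squared error (MISE) by a multiple of $n^{-s^*/(1+s^*)}$, where $s^*=s+1-2/p$, provided that

$$s>2/p-1. \tag{1}$$

This is the Sobolev condition for compactness in $L_2$, and it takes no account of the margins of $c$. It is a real restriction, as it excludes every copula with tail dependence.

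Yet uniform margins limit the peaks of a density: no rectangle can carry more mass than the length of its shortest side. The aim of this paper is to determine how far this constraint allows (1) to be relaxed, and what rates are then possible.

Section 2 introduces the function classes and Section 3 describes the estimator. The minimax problems are set up in Section 4 and the results are stated in Section 5. Section 6 gives examples, and the proofs are collected in the Appendix.

Several authors have continued the work of Genest et al. (2008). Autin et al. (2010) showed that, for bounded copula densities, thresholding performs as well with ranks as with direct observations. Ngounou Bakam and Pommeret (2020) considered ellipsoids of $L_2$, and Seck and Mamane (2023) studied uniform convergence. None of these papers reaches below the Sobolev threshold. For ordinary densities, the classical rates are those of Donoho et al. (1996). The closest work to the present one is that of Birgé (2014), Lepski and Willer (2019) and Sart (2021), who showed that unbounded densities can make these rates deteriorate near the threshold. They impose no constraint on the margins.

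In the range of parameters given by condition (A) below, the findings are as follows:

1. Copula densities can be estimated uniformly consistently, from ranks alone, on Besov balls where this is impossible for arbitrary densities. The boundary of consistency is found exactly.
2. Inside that boundary, the minimax rate is found up to constants, both for known and for unknown margins. The two rates can differ by a power of $n$ in every dimension.
3. For the MISE with unknown margins, the rate is attained by a linear estimator with about $\sqrt n$ bins along the roughest axis, even though $p<2$.

## 2 Besov balls in a nutshell

Fix $d\ge2$, numbers $0<s_1\le\dots\le s_d$, an integer $k>s_d$ and a radius $M>0$. Fix also $p$ and $r$ with $0<p<r<\infty$ and $r\ge1$. Constants implied by $\lesssim$ and $\asymp$ depend only on these quantities, and $n$ is assumed large enough. The volume of a set $E$ is written $|E|$.

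Let $\Delta^k_{h,i}$ be the $k$th difference with step $h$ in the $i$th variable. The Besov ball $B(M)$ consists of those $f\in L_p([0,1]^d)$ such that

$$\|\Delta^k_{h,i}f\|_p\le Mh^{s_i},\qquad 0<h\le 1/k,\quad i\in\{1,\dots,d\},$$

where the norm is taken over the set on which the difference is defined. The ball is isotropic when all the $s_i$ equal some $s$. Let $\mathcal C$ be the set of copula densities in $B(M)$.

Define $t$, $\sigma$ and $\rho$ by

$$\frac1t=\sum_{i=1}^d\frac1{s_i},\qquad \frac1\sigma=\sum_{i=2}^d\frac1{s_i},\qquad \rho=p(1+\sigma).$$

The Sobolev condition for $L_r$ is $t>1/p-1/r$. For copulas, the condition $r<\rho$ will be seen to suffice. Note that $\rho$ does not involve $s_1$. The rates will be expressed through

$$\alpha=\frac{rt}{2t+1},\qquad \kappa=\frac{s_1(\rho-r)}{\sigma},$$

and will be determined under the condition

$$s_1(\rho-1)\le\sigma. \tag{A}$$

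For an isotropic bivariate ball, (A) reads $s\le2/p-1$, which is the complement of (1).

Put $a_i=t/s_i$, $a=a_1$, $\gamma=(1-a)(\rho-1)$ and $\nu=1+t-1/p$. The $a_i$ sum to 1 and $a$ is the largest. Since $1-a=t/\sigma$, one has

$$(1-a)(\rho-p)=pt,\qquad (1-a)(\rho-r)=a\kappa,\qquad \gamma-a=p(\nu-a). \tag{2}$$

Condition (A) is equivalent to $\gamma\le a$, and also to $\nu\le a$.

For $j\ge0$, let $\delta_j=2^{-j/a_d}$ and divide the cube into congruent *cells* with sides $2^{-\lfloor ja_i/a_d\rfloor}\in[\delta_j^{a_i},2\delta_j^{a_i})$. These partitions are strictly nested, and a cell of level $j$ has volume $\asymp\delta_j$. Let $V_j$ be the space of functions that are, on each such cell, polynomials of degree less than $k$ in each variable. This is an anisotropic form of the multiresolution analysis of Alpert (1993); see also Akakpo (2012).

The orthogonal projection $P_j$ on $V_j$ has a kernel $\Pi_j(u,w)$, which vanishes unless $u$ and $w$ share a cell and satisfies $|\Pi_j|\lesssim1/\delta_j$. Hence $|P_jf|\lesssim A_j|f|$, where $A_j$ denotes averaging over cells. In particular, the $P_j$ are uniformly bounded on $L_q$ for $q\ge1$.

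## 3 Estimation procedure

The ranks are first smoothed at every level. One then looks for a function that is close to $\mathcal C$ and agrees with each smoothing on all sets of a prescribed size. Assume $r<\rho$.

1. Form $d+1$ disjoint groups of $m=\lfloor n/(d+1)\rfloor$ observations, and set $N=m+1$.

2. For each observation $X$ in the last group, let $R_i$ be the number of members of group $i$ whose $i$th coordinate is smaller than $X_i$. Define the pseudo-observation $W$ by $W_i=(R_i+\zeta_i)/N$, using independent uniform variables $\zeta_i$ on $(0,1)$. If the margins are known, take $W_i=F_i(X_i)$ instead.

3. Compute the linear estimators
$$\tilde c_j(u)=\frac1m\sum_W\Pi_j(u,W).$$

4. Let $j_0$ be the first level with $\delta_j\le n^{-1/(2t+1)}$ and $J$ the first with $\delta_j^a\le1/n$. For $j_0\le j\le J$, define $\tau_j,v_j>0$ by
$$v_j\tau_j^p=\delta_j^{pt},\qquad v_j=(n\delta_j\tau_j^2)^{-\rho}, \tag{3}$$
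and introduce the norm $\|f\|_{(j)}=\sup\{\|f\mathbf 1_E\|_r:|E|\le v_j\}$.

5. Take for $c^*$ a measurable minimizer over $g\in V_J$ of
$$\Psi(g)=\operatorname{dist}(g,\mathcal C)^r+\sum_{j=j_0}^J\|P_jg-\tilde c_j\|_{(j)}^r,$$
where the distance is that of $L_r$.

A minimizer exists because $\Psi$ is continuous and coercive on a finite-dimensional space. As the loss is convex, the variables $\zeta_i$ can be averaged out without increasing the risk.

## 4 Mathematical framework

Three minimax risks of the form $\inf_{\hat c}\sup E\|\hat c-c\|_r^r$ will be compared. In each case, the infimum is over all estimators based on $n$ observations.

- For $R_n^{\rm den}$, the data have density $c$, which may be any density in $B(M)$.
- For $R_n^{\rm kn}$, the data have density $c\in\mathcal C$. This is the case of known margins.
- For $R_n^{\rm unk}$, the data have copula density $c\in\mathcal C$, and the supremum also extends over all continuous margins.

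Clearly $R_n^{\rm kn}$ is the smallest of the three.

A few properties of (3) will be needed. Solving gives $\tau_j^{2\rho-p}=(n\delta_j)^{-\rho}\delta_j^{-pt}$. Thus $(\tau_j)$ is an increasing and $(v_j)$ a decreasing geometric sequence, with ratios free of $n$. By (2),

$$\tau_{j_0}\asymp n^{-t/(2t+1)},\quad v_{j_0}\asymp1,\qquad \tau_J\asymp\delta_J^{a-1},\quad v_J\asymp\delta_J^{(1-a)\rho}.$$

Put $H_j=v_j^{-1/\rho}=n\delta_j\tau_j^2\ge1$. An inequality between two geometric sequences need only be checked at both ends, so

$$\tau_j\lesssim H_j\lesssim\delta_j^{a-1},\qquad j_0\le j\le J. \tag{4}$$

Finally, the following geometric sum has $\asymp\log n$ terms, the first of order $n^{-\alpha}$ and the last of order $n^{-\kappa}$:

$$\Sigma_n=\sum_{j=j_0}^Jv_j\tau_j^r\asymp
\begin{cases}n^{-\min(\alpha,\kappa)}&\text{if }\kappa\ne\alpha,\\ n^{-\alpha}\log n&\text{if }\kappa=\alpha.\end{cases} \tag{5}$$

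## 5 Optimality results

Consider first the bias. The following bound replaces inequality (7) of Genest et al. (2008) and does not require the Sobolev condition.

**Theorem 1.** *Every $c\in\mathcal C$ satisfies $|\{c>y\}|\lesssim y^{-\rho}$ for all $y>0$. If $r<\rho$, it also satisfies*
$$\|c-P_jc\|_r^r\lesssim\delta_j^{a\kappa},\qquad j\ge0.$$
*If (A) holds and $\rho>1$, then some member of $\mathcal C$ does not belong to $L_\rho$.*

The interpolation behind the first two assertions is that of the refined Sobolev inequalities; see Cohen et al. (2003) and Ledoux (2003). Here the auxiliary bound that these inequalities require is supplied by the margins. The main result can now be stated.

**Theorem 2.** *Assume (A).*

*(i) If $r<\rho$, then*
$$R_n^{\rm kn}\asymp\begin{cases}n^{-\min(\alpha,\kappa)}&\text{if }\kappa\ne\alpha,\\ n^{-\alpha}\log n&\text{if }\kappa=\alpha,\end{cases}\qquad\qquad R_n^{\rm unk}\asymp n^{-\min(\alpha,\kappa/2)}.$$
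*Both rates are attained by $c^*$.*

*(ii) If $2\le r<\rho$, then $R_n^{\rm unk}\asymp n^{-\kappa/2}$, and this rate is attained by the linear rank estimator $\tilde c_j$ with $\delta_j^a\asymp n^{-1/2}$.*

*(iii) If $r\ge\rho$, then $R_n^{\rm unk}\ge R_n^{\rm kn}\gtrsim1$.*

The lower bound on $R_n^{\rm unk}$ remains valid when only the first margin is unknown.

A benchmark is provided by arbitrary densities. The bound $n^{-\kappa_0}$ below is of the type found by Birgé (2014) and is included for comparison.

**Proposition 1.** *If $\nu\le0$, then $R_n^{\rm den}\gtrsim1$. If $\nu>0$, then*
$$R_n^{\rm den}\gtrsim n^{-\kappa_0},\qquad \kappa_0=r-(r-1)/\nu.$$
*In particular, $R_n^{\rm den}\to0$ requires $t>1/p-1/r$. If $p\ge1$ and $\nu\ge a$, one also has $R_n^{\rm kn}\gtrsim n^{-\kappa_0}$.*

The last assertion explains the role of (A). When $p\ge1$ and (A) fails, the peak responsible for this bound fits inside a copula, so uniform margins offer no protection against it.

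**Corollary 1.** *Parts (a) and (b) do not assume (A), and they hold for both $R_n^{\rm kn}$ and $R_n^{\rm unk}$.*

*(a) Let $d=r=2$ and $p<2$. The risk tends to zero if and only if $s_2>2/p-1$. For arbitrary densities, the harmonic mean of $s_1$ and $s_2$ must exceed $2/p-1$.*

*(b) Let $r=1$, $p<1$, and let the ball be isotropic. The risk tends to zero if and only if $s>(d-1)(1/p-1)$. For arbitrary densities, $s>d(1/p-1)$ is necessary.*

*(c) Suppose that (A) holds strictly, that $r<\rho$, and that either $\nu\le0$ or $\kappa_0<\alpha$. Then $R_n^{\rm kn}/R_n^{\rm den}=O(n^{-\epsilon})$ for some $\epsilon>0$.*

Thus condition (1) cannot be weakened for the MISE on isotropic balls, but it is needed along one axis only. Any positive smoothness suffices along the other.

## 6 Illustrations

A first example concerns tail dependence. If a bivariate copula $C$ has a square-integrable density, then $C(u,u)\le u\|c\mathbf 1_{[0,u]^2}\|_2=o(u)$, and likewise at the other corners. The Clayton, Gumbel and Student densities with tail dependence are therefore not in $L_2$, as noted by Beare (2010). By Theorem 1, any ball containing one of them has $\rho\le2$, and so satisfies (A).

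Such balls exist. The Clayton density with parameter 1 is $2uv/(u+v-uv)^3$, and its derivatives of order $l$ are $O\{(u+v)^{-1-l}\}$. Split it smoothly into pieces on which $u+v\asymp2^{-j}$. Lemma 1 of the Appendix then shows that, for every $p<2$, it lies in an isotropic ball with $s=2/p-1$.

Table 1 gives some numerical exponents. In its second row, estimating a copula density from ranks is polynomially easier than estimating a general density of the same smoothness from direct observations. In the other rows, the latter cannot be done uniformly consistently.

| $d$ | $r$ | $p$ | Smoothness | Arbitrary density | Copula, unknown margins | Copula, known margins |
|---|---|---|---|---|---|---|
| 2 | 2 | 1 | $(1/2,\,3)$ | no consistency | $1/6$ | $1/3$ |
| 2 | 2 | 1 | $(3/5,\,6)$ | at most $1/6$ | $1/4$ | $1/2$ |
| 2 | 1 | $1/2$ | $s=3/2$ | no consistency | $1/8$ | $1/4$ |
| 5 | 1 | $1/2$ | $s=9/2$ | no consistency | $1/8$ | $1/4$ |

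*Table 1. Exponent of $1/n$ in the minimax value of $E\|\hat c-c\|_r^r$.*

## 7 Discussion

Under (A), the margins affect the problem in two ways. Their uniformity forbids the most concentrated peaks, which enlarges the range of consistency and produces the exponent $\kappa$. When they are unknown, however, the remaining peaks can be located along the first axis only to within $n^{-1/2}$, whereas known margins allow a resolution of $1/n$. This accounts for the factor 2 in Theorem 2.

The estimator $c^*$ depends on the parameters of the ball and serves only to show that the lower bounds are sharp. The linear estimator of Theorem 2(ii) is easy to compute, but it uses sample splitting and the ratios of the $s_i$. Adaptation is not addressed here, and no exact rate is claimed when (A) fails.

## Appendix

The upper bounds in Theorem 2 follow from Theorem 1 and two propositions. The first is deterministic. The second shows that ranks add a perturbation that is small in $L_r$ and leave the size of the noise unchanged.

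**Proposition 2.** *If $r<\rho$, then for all $g,g'\in L_r$,*
$$\|g-g'\|_r^r\lesssim\Sigma_n+\operatorname{dist}(g,\mathcal C)^r+\operatorname{dist}(g',\mathcal C)^r+\sum_{j=j_0}^J\|P_j(g-g')\|_{(j)}^r.$$

**Proposition 3.** *Assume (A) and $r<\rho$, so that $0<\kappa\le1$, with $\kappa=1$ only if $r=1$. For $c\in\mathcal C$, there is a random function $z$, equal to zero when the margins are known, with the following properties.*

*(a) $E\|z\|_r^r\lesssim n^{-\kappa/2}$ if $\kappa<1$, and $E\|z\|_1\lesssim n^{-1/2}\log n$ if $\kappa=1$.*

*(b) For some constant $K$, all $j\ge0$ and all $\lambda\ge K/(n\delta_j)$, the function $\xi_j=\tilde c_j-P_j(c+z)$ satisfies*
$$E\,|\{|\xi_j|>\lambda\}|\lesssim(n\delta_j\lambda^2)^{-\rho}.$$

### A.1 Proof of the first two assertions of Theorem 1

It will first be shown that there exist $g_j\in V_j$ with

$$\|c-g_j\|_p\lesssim\delta_j^t,\qquad\|g_j\|_\infty\lesssim\delta_j^{a-1}. \tag{6}$$

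Whitney's inequality (DeVore and Lorentz, 1993, Chapter 12, Section 5) states that, for $0<p<\infty$ and $f\in L_p[0,\ell]$,

$$\inf_{\deg\pi<k}\int_0^\ell|f-\pi|^p\lesssim\frac1\ell\int_0^{\ell/k}\int_0^{\ell-kh}|\Delta_h^kf(x)|^p\,dx\,dh.$$

To pass to $d$ variables, cut each interval of the level-$j$ partition of axis $i$ into $2k$ equal parts. Draw a uniform node in every second part, independently. Let $I_i$ be piecewise Lagrange interpolation at these nodes in the $i$th variable.

The nodes are separated, so $E\|I_if\|_p^p\lesssim\|f\|_p^p$. Since $I_i$ is linear and reproduces polynomials, Whitney's inequality on each line gives $E\|c-I_ic\|_p^p\lesssim\delta_j^{pa_is_i}=\delta_j^{pt}$. The identity

$$c-I_1\cdots I_dc=\sum_{i=1}^dI_1\cdots I_{i-1}(c-I_ic)$$

then shows that the $L_p$ distance from $c$ to $V_j$ is $\lesssim\delta_j^t$.

If $p\ge1$, take $g_j=P_jc$. If $p<1$, take a best $L_p$ approximation on each cell $Q$, so that $\int_Q|g_j|^p\le2\int_Qc^p$. In both cases $|g_j|\lesssim A_jc$; for $p<1$ this follows from the equivalence of quasi-norms on polynomials and Jensen's inequality. As the first margin is uniform, $\int_Qc\le2\delta_j^a$. This proves (6).

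For large $y$, choose $j$ such that $\delta_j^{a-1}\asymp y$ and $\|g_j\|_\infty\le y/2$. By Markov's inequality and (2),

$$|\{c>y\}|\lesssim y^{-p}\delta_j^{pt}\asymp y^{-\rho}.$$

For bounded $y$ there is nothing to prove.

Next put $e_0=g_0$ and $e_j=g_j-g_{j-1}$. Then

$$\|e_j\|_p\lesssim\delta_j^t,\qquad\|e_j\|_r^r\le\|e_j\|_p^p\,\|e_j\|_\infty^{r-p}\lesssim\delta_j^{a\kappa}. \tag{7}$$

If $r<\rho$, it follows that $c=\sum_je_j$ in $L_r$ and that $\|c-P_jc\|_r^r\lesssim\|c-g_j\|_r^r\lesssim\delta_j^{a\kappa}$. The last assertion of the theorem is proved in A.5.2.

### A.2 Proof of the upper bounds in Theorem 2

Let $g=P_J(c+z)$. Theorem 1 gives $\|g-c\|_r^r\lesssim n^{-\kappa}+\|z\|_r^r$. Moreover, $\tilde c_j-P_jg=\xi_j$ for $j\le J$, and $\Psi(c^*)\le\Psi(g)$. Proposition 2, applied to $c^*$ and $g$, therefore yields

$$\|c^*-c\|_r^r\lesssim\Sigma_n+\|z\|_r^r+\sum_{j=j_0}^J\|\xi_j\|_{(j)}^r.$$

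Since $r<2\rho$, integration of Proposition 3(b) gives

$$E\int|\xi_j|^r\mathbf 1(|\xi_j|>\lambda)\lesssim\lambda^r(n\delta_j\lambda^2)^{-\rho},\qquad\lambda\ge K/(n\delta_j). \tag{8}$$

By (4), $n\delta_j\tau_j\gtrsim1$, so one may take for $\lambda$ a fixed large multiple of $\tau_j$. In view of (3), this gives $E\|\xi_j\|_{(j)}^r\lesssim v_j\tau_j^r$. Hence

$$E\|c^*-c\|_r^r\lesssim\Sigma_n+E\|z\|_r^r.$$

The upper bounds in (i) follow from (5) and Proposition 3(a). When $\kappa=1$, the logarithm is harmless because then $r=1$ and $\alpha<1/2$.

For (ii), note that $a\kappa=\gamma-(r-1)(1-a)\le ra-(r-1)$. As $r\ge2$, one gets $\kappa\le r\{1-1/(2a)\}$, so $n\delta_j\gtrsim n^{\kappa/r}$ at the stated level. Taking $\lambda=(n\delta_j)^{-1/2}$ in (8) gives $E\|\xi_j\|_r^r\lesssim n^{-\kappa/2}$. The other two terms of

$$\tilde c_j-c=\xi_j+P_jz+(P_jc-c)$$

obey the same bound, by Proposition 3(a) and Theorem 1.

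### A.3 Proof of Proposition 2

#### A.3.1 First step: Finding a sparse approximation

For $c\in\mathcal C$, let $\Omega_j$ be the union of the level-$j$ cells on which $\sup|e_j|>\tau_j$. The equivalence of quasi-norms on polynomials, together with (3) and (7), gives $|\Omega_j|\lesssim v_j$. Set

$$c^\circ=g_{j_0}+\sum_{j_0<j\le J}e_j\mathbf 1_{\Omega_j}.$$

At a given point, write $x_j=|e_j|(1-\mathbf 1_{\Omega_j})$ and $Y=\sum_{j_0<j\le J}\tau_j^{r-p}x_j^p$. Then $x_j\le\min(\tau_j,Y^{1/p}\tau_j^{1-r/p})$. As $(\tau_j)$ is geometric and $r>p$, it follows that $\sum_jx_j\lesssim Y^{1/r}$. Integrating the $r$th power and using $\|c-g_J\|_r^r\lesssim n^{-\kappa}$, one finds

$$\|c-c^\circ\|_r^r\lesssim\Sigma_n.$$

Now let $c_1,c_2\in\mathcal C$ and put $w=g-g'$ and $w^\circ=c_1^\circ-c_2^\circ$. Then $w^\circ=\sum_{j=j_0}^Jw_j$, where $w_j\in V_j$ is carried by level-$j$ cells of total volume $\lesssim v_j$. It suffices to prove that

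$$\|w^\circ\|_r^r\lesssim\|w-w^\circ\|_r^r+\sum_{j=j_0}^J\|P_jw\|_{(j)}^r, \tag{9}$$

since the proposition then follows by taking the infimum over $c_1$ and $c_2$.

#### A.3.2 Second step: Using cells with holes

The following decomposition is in the spirit of the rings of Cohen et al. (1999). Let $\mathcal S$ consist of all cells of level $j_0$ and, for $j_0<j\le J$, of the level-$j$ cells on which $w_j\not\equiv0$.

For a cell $Q$ of level between $j_0$ and $J$, call *holes* of $Q$ the maximal members of $\mathcal S$ strictly contained in $Q$. Let $E_Q$ be $Q$ minus its holes. On $E_Q$, the function $w^\circ$ coincides with a single polynomial $\pi_Q$. Say that $Q$ is *full* if $|E_Q|\ge|Q|/2$. All cells of level $J$ are full.

For a point $u$, let $S(u)$ be the smallest member of $\mathcal S$ containing $u$, and let $Q(u)$ be the largest full cell with $u\in Q(u)\subset S(u)$. The family $\mathcal T$ of all the $Q(u)$ has three properties.

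1. The sets $E_Q$, $Q\in\mathcal T$, partition the cube. Indeed, $u\in E_{Q(u)}$, and every $u'\in E_{Q(u)}$ has $S(u')=S(u)$ and hence $Q(u')=Q(u)$.
2. A cell $Q'\in\mathcal S$ is a hole of at most one $Q\in\mathcal T$. Such a $Q$ must be the largest full cell between $Q'$ and the smallest member of $\mathcal S$ strictly containing $Q'$.
3. The level-$j$ members of $\mathcal T$ have total volume $\lesssim v_j$. Each of them belongs to $\mathcal S$ or has a parent that is not full, and the latter parents have total volume $\lesssim\sum_{l\ge j}v_l\lesssim v_j$.

By compactness and scaling, there is an $\eta>0$ such that any polynomial $\pi$ of the degree considered satisfies $|\pi|\ge\eta\sup_Q|\pi|$ on at least three quarters of $Q$. Write $P_Qw$ for the restriction to $Q$ of the projection of $w$ at the level of $Q$. For $Q\in\mathcal T$ with holes $Q'$, one then has

$$|Q|\sup_Q|\pi_Q|^2\lesssim\int_{E_Q}\pi_Q^2=\int_{E_Q}\pi_Q(w^\circ-w)+\int_Q\pi_QP_Qw-\sum_{Q'}\int_{Q'}\pi_QP_{Q'}w.$$

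Divide by $\sup_Q|\pi_Q|$ and apply Jensen's inequality on $Q$ to obtain

$$\int_{E_Q}|w^\circ|^r\lesssim\int_{E_Q}|w-w^\circ|^r+\int_Q|P_Qw|^r+\sum_{Q'}\int_{Q'}|P_{Q'}w|^r.$$

Sum over $Q\in\mathcal T$ and use the three properties. Since a set of volume $\lesssim v_j$ is a union of boundedly many sets of volume at most $v_j$, this gives (9).

### A.4 Proof of Proposition 3

The ranks are almost surely unchanged by the transformations $F_i$, so the data may be assumed to have density $c$. Let $T_i$ be the piecewise linear map that fixes 0 and 1 and sends $l/N$ to the $l$th order statistic of the $i$th coordinates in group $i$. These maps are independent. Put

$$T=(T_1,\dots,T_d),\qquad D_i=T_i',\qquad D=D_1\cdots D_d,\qquad D^*=D\circ T^{-1}.$$

The factors of $D(w)$ and $D^*(u)$ are uniform spacings multiplied by $N$, with a given index or covering a given point. They have exponential tails, so all moments of $D(w)$ and $D^*(u)$ are bounded uniformly in $n$, $w$ and $u$.

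Let $A$ denote averaging over the cubes of the regular grid of mesh $1/N$, on each of which $D$ is constant. Given $T$, the pseudo-observations are independent with density $f=A(D\,c\circ T)$. Define

$$Z\varphi=A(D\,\varphi\circ T)-D\varphi,\qquad z=Zc.$$

Then

$$\xi_j=(\tilde c_j-P_jf)+P_j\{c(D-1)\}. \tag{10}$$

When the margins are known, read $f=c$, $D=D^*=1$ and $z=0$. Fix an integer $q>\rho$.

#### A.4.1 First step: Bounding the sampling noise

Jensen's inequality and a change of variables give, for $y>0$,

$$E\int(A_jf-y)_+\le E\int(c-y/D^*)_+\lesssim\int c\min\{1,(c/y)^q\}\lesssim y^{1-\rho}.$$

The last bound uses Theorem 1 and $\rho>1$. Hence $E|\{A_jf>2y\}|\lesssim y^{-\rho}$, and so

$$E\int\min\{1,(A_jf/y)^q\}\lesssim y^{-\rho}. \tag{11}$$

The same holds with $c$ in place of $f$.

Consider a sum of independent centered variables bounded by $b$, with total variance at most $V$. By the inequality of Bennett (1962), its modulus exceeds $\lambda$ with probability at most $2\{eV/(b\lambda)\}^{\lambda/b}$. Given $T$, this applies to $\tilde c_j(u)-P_jf(u)$ with $V\asymp A_jf(u)/(n\delta_j)$. One may take $b=\lambda/q$ as soon as $\lambda$ exceeds a large multiple of $1/(n\delta_j)$. Thus

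$$\Pr(|\tilde c_j(u)-P_jf(u)|>\lambda\mid T)\lesssim\min\left\{1,\left(\frac{A_jf(u)}{n\delta_j\lambda^2}\right)^q\right\}.$$

By (11), the first term of (10) satisfies the bound in (b).

#### A.4.2 Second step: Bounding the effect of the spacings

If $Y_1,\dots,Y_N$ are uniform spacings multiplied by $N$, then for all real $\beta_1,\dots,\beta_N$,

$$E\Big|\sum_l(Y_l-1)\beta_l\Big|^{2q}\lesssim\Big(\sum_l\beta_l^2\Big)^q. \tag{12}$$

To see this, write $Y_l=\mathcal E_l/\bar{\mathcal E}$ with independent standard exponential $\mathcal E_l$, whose mean $\bar{\mathcal E}$ is independent of $Y$. The sum in (12) is the conditional expectation of $\sum_l(\mathcal E_l-1)(\beta_l-\bar\beta)$ given $Y$. The Jensen and Marcinkiewicz–Zygmund inequalities then give (12).

Fix $u$, put $\psi=\Pi_j(u,\cdot)c$, and expand $D-1=\sum_i(D_i-1)D_1\cdots D_{i-1}$. Let $S_{il}$ be the slab in which the $i$th coordinate lies between $(l-1)/N$ and $l/N$. Apply (12) to the $i$th term, conditionally on the other maps, with $\beta_l=\int_{S_{il}}\psi D_1\cdots D_{i-1}$. Minkowski's inequality yields

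$$\Big\{E\Big|\int\psi(D-1)\Big|^{2q}\Big\}^{1/q}\lesssim\sum_{i,l}\Big(\int_{S_{il}}|\psi|\Big)^2\lesssim\frac{A_jc(u)}{n\delta_j}.$$

The last step uses $\int|\psi|\lesssim A_jc(u)$ and $\int_{S_{il}}|\psi|\lesssim1/(N\delta_j)$, which holds because $\int_{S_{il}}c=1/N$. Markov's inequality and (11) now bound the second term of (10). This proves (b).

#### A.4.3 Third step: Bounding the displacement

A change of variables shows that $E\|Z\varphi\|_r^r\lesssim\|\varphi\|_r^r$ for all $\varphi\in L_r$. For $\varphi\in V_j$, it is claimed that

$$E\|Z\varphi\|_r^r\lesssim\min(1,n^{-1/2}\delta_j^{-a})\,\|\varphi\|_r^r. \tag{13}$$

Let $\varepsilon=1/N+\max_i\|T_i-\mathrm{id}\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\varepsilon^4\lesssim n^{-2}$. Let $\varphi^*(u)$ be the supremum of $|\varphi|$ on the cell containing $u$, and $\ell(u)$ the distance from $u$ to the boundary of that cell. Distinguishing whether or not $u$ and $w$ share a cell, one finds that, for $\|u-w\|_\infty\le\varepsilon$,

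$$|\varphi(u)-\varphi(w)|^r\lesssim\Phi(u)+\Phi(w),\qquad\Phi=(\varphi^*)^r\{\varepsilon\delta_j^{-a}+\mathbf 1(\ell\le\varepsilon)\}.$$

Apply this with $u=T(w')$, where $w'$ ranges over the grid cube containing $w$. Jensen's inequality and a change of variables give

$$\|Z\varphi\|_r^r\lesssim\int\{D^r+(D^*)^{r-1}\}\,\Phi.$$

By the Cauchy–Schwarz inequality, the expected integrand is at most a multiple of

$$(\varphi^*)^r\big[n^{-1/2}\delta_j^{-a}+\min\{1,1/(n\ell^2)\}\big].$$

All sides of a cell are at least $\delta_j^a$, so the bracket has average $\lesssim n^{-1/2}\delta_j^{-a}$ on each cell. Since $\|\varphi^*\|_r\lesssim\|\varphi\|_r$, (13) follows.

Finally, apply (13) to each term of $c=\sum_je_j$ and use (7):

$$(E\|z\|_r^r)^{1/r}\lesssim\sum_{j\ge0}\{\delta_j^{a\kappa}\min(1,n^{-1/2}\delta_j^{-a})\}^{1/r}.$$

This is of order $n^{-\kappa/(2r)}$ if $\kappa<1$, and $n^{-1/2}\log n$ if $\kappa=r=1$. This proves (a).

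### A.5 Proof of the lower bounds in Theorem 2

Two standard facts are used; see Tsybakov (2009, Chapter 2). If the laws of one observation under two admissible models are at squared Hellinger distance $\lesssim1/n$, and the targets are $c$ and $c'$, then the minimax risk is $\gtrsim\|c-c'\|_r^r$. If the densities $f+\sum_R\omega_R\varphi_R$, $\omega_R=\pm1$, are admissible, the $\varphi_R$ have disjoint supports, and each change of a single sign costs $\lesssim1/n$ in squared Hellinger distance, then the risk is $\gtrsim\sum_R\|\varphi_R\|_r^r$. The latter is Assouad's lemma, obtained by averaging over the signs and applying the two-point bound on each support.

#### A.5.1 First step: Building functions of the ball

Call $\varphi$ a *block of scale* $\delta\in(0,1]$ if it is of class $C^k$ and, for some $H>0$ and all $i$,

$$|\varphi|\lesssim H,\qquad|\partial_i^k\varphi|\lesssim H\delta^{-ka_i},\qquad H^p\,|\operatorname{supp}\varphi|\lesssim\delta^{pt}.$$

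**Lemma 1.** *A sum of blocks whose scales are distinct terms of a geometric sequence of fixed ratio belongs to $B(M')$ for some constant $M'$.*

Indeed, $\Delta^k_{h,i}\varphi$ is carried by $k+1$ translates of the support of $\varphi$. With $\ell=\delta^{a_i}$, its $L_p$ norm is therefore $\lesssim\ell^{s_i}\min(1,h/\ell)^k$. As $0<s_i<k$, the powers of order $\min(1,p)$ of these bounds have a sum $\lesssim h^{s_i\min(1,p)}$, which proves the lemma.

Fix a nonzero smooth function with integral zero and compact support in $(0,1)$. For a rectangle $R$, let $\psi_R$ be the product of $d$ copies of it, with their arguments rescaled to the sides of $R$. Adding a multiple of $\psi_R$ to a density leaves all its margins unchanged.

#### A.5.2 Second step: Constructing a least favorable copula

The construction rests on the following lemma, whose proof is postponed to A.7. Put $y_b(x)=x$ if $b\ge1$ and $y_b(x)=0$ if $b<1$.

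**Lemma 2.** *For every $b>0$, there is a bivariate copula density $G_b$ that is smooth on $(0,1]\times[0,1]$, does not depend on $x$ near $x=1$, and has the following properties for some $\eta>0$ and all $l\le k$:*

*(a) $G_b(x,y)\ge\eta x^{-b}$ if $|y-y_b(x)|\le\eta x^b$, and $G_b(x,y)=0$ if $|y-y_b(x)|\ge x^b/\eta$;*

*(b) $|\partial_y^lG_b|\lesssim x^{-b-lb}$ and $|\partial_x^lG_b|\lesssim x^{-b-l\max(1,b)}$.*

*The constants may depend on $b$.*

Assume (A) and $\rho>1$, so that $0<\gamma\le a$. With $b_i=a_i/\gamma$, define

$$c_0(u)=\prod_{i=2}^dG_{b_i}(x,u_i),\qquad x=|2u_1-1|.$$

This is a copula density, because $x$ is uniform when $u_1$ is.

Split $c_0$ by a smooth dyadic partition of unity in $x$ whose members are constant near $x=1$. Consider the piece on which $x\asymp\delta^\gamma$. It has height $\lesssim\delta^{a-1}$ and a support of volume $\lesssim\delta^{\gamma+1-a}=\delta^{(1-a)\rho}$. Each derivative in $u_i$, $i\ge2$, costs a factor $\delta^{-a_i}$. Each derivative in $u_1$ costs at most $\delta^{-\max(\gamma,a_2,\dots,a_d)}\le\delta^{-a}$. By (2), the piece is a block of scale $\delta$. Hence, for a small fixed $\epsilon\le1/2$,

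$$c_*=1-\epsilon+\epsilon c_0$$

is a copula density in a ball of radius as small as desired. All its blocks extend smoothly with period 1 in $u_1$.

Given $H\ge1$, define $\delta$ by $H=\delta^{a-1}$. Divide the range $\delta^\gamma/8\le x\le\delta^\gamma/4$, $u_1>1/2$, into $\lceil L\delta^{\gamma-a}\rceil$ equal intervals, where $L$ is a large constant. To an interval with left endpoint $x'$, attach the sides $[y_{b_i}(x'),y_{b_i}(x')+\delta^{a_i}/L]$ for $i\ge2$. By Lemma 2(a), this produces a set $\Gamma_H\subset\{1/2<u_1\le5/8\}$, made of disjoint rectangles with sides $\asymp\delta^{a_i}$, such that

$$|\Gamma_H|\asymp H^{-\rho},\qquad c_*\gtrsim H\ \text{ on }\Gamma_H. \tag{14}$$

The sets $\Gamma_H$ and $\Gamma_{H'}$ are disjoint once $H'/H$ exceeds a constant. In particular $c_*\notin L_\rho$, which completes the proof of Theorem 1.

#### A.5.3 Case where the margins are known

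Suppose first that $\rho>1$. By (4), the rectangles of $\Gamma_{H_j}$ have sides $\gtrsim\delta_j^{a_i}$. They can thus be cut into rectangles $R$ with sides $\asymp\delta_j^{a_i}$, whose total volume is $\asymp v_j$ by (14).

Retain an arithmetic progression of levels in $[j_0,J]$, with a fixed step large enough for the sets $\Gamma_{H_j}$ to be disjoint. Consider

$$c_\omega=c_*+\epsilon'\sum_j\tau_j\sum_{R\subset\Gamma_{H_j}}\omega_R\psi_R,\qquad\omega_R=\pm1.$$

By (3), the $j$th term is a block of scale $\delta_j$. For small fixed $\epsilon'$, (4) and (14) give $c_\omega\ge c_*/2$, and Lemma 1 gives $c_\omega\in\mathcal C$.

Changing one sign at level $j$ costs $\lesssim\tau_j^2\delta_j/H_j=1/n$ in squared Hellinger distance. Assouad's lemma yields

$$R_n^{\rm kn}\gtrsim\sum_{j\text{ retained}}v_j\tau_j^r\asymp\Sigma_n.$$

This is the first lower bound in (i). The argument does not use $r<\rho$. It therefore also proves (iii) when $\rho>1$, because then $\kappa\le0$.

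If $\rho\le1$, take $\delta^a=1/n$ and $H=\delta^{a-1}$, and replace $c_0$ by the copula density $\prod_{i\ge2}\theta_i(u_i-u_1)$. Here $\theta_i$ is a fixed smooth, compactly supported density that is positive at 0, rescaled to width $\delta^{a_i}$ and periodized. This product has height $\asymp H$ and a support of volume $\asymp H^{-1}\le H^{-\rho}$, so it is a block of scale $\delta$. It is $\gtrsim H$ on $\asymp n$ disjoint rectangles along the diagonal, with sides $\asymp\delta^{a_i}$. Perturb $c_*$ by $\pm\epsilon'H\psi_R$ on each of them. One sign costs $\lesssim H\delta=1/n$, and hence $R_n^{\rm kn}\gtrsim H^{r-1}\ge1$.

#### A.5.4 Case where a margin is unknown

Let $r<\rho$. Since $R_n^{\rm unk}\ge R_n^{\rm kn}\gtrsim n^{-\alpha}$, it remains to obtain the bound $n^{-\kappa/2}$.

Take $\delta^a=n^{-1/2}$ and $H=\delta^{a-1}$. Let $\theta\asymp n^{-1/2}$ be the common width of the rectangles of $\Gamma_H$ along the first axis. Put $\varphi=\epsilon'H\sum_R\psi_R$, where the sum is over every second rectangle. For a function $g$ extended with period 1 in $u_1$, write $g^\theta(u)=g(u_1-\theta,u_2,\dots,u_d)$.

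The functions $\varphi$ and $\varphi^\theta$ have disjoint supports. By the triangle inequality, one of the two choices $c=c_*\pm\varphi$ therefore satisfies

$$\|c^\theta-c\|_r^r\ge\|\varphi^\theta-\varphi\|_r^r\asymp H^{r-\rho}=n^{-\kappa/2}.$$

Both $c$ and $c^\theta$ belong to $\mathcal C$ for small $\epsilon'$. Indeed, $\varphi$ is a block of scale $\delta$, and periodic translation preserves both uniform margins and the blocks used here.

Let $\chi$ be smooth, equal to 1 on $[1/4,3/4]$, and zero at 0 and 1. Compare the model with copula density $c$ and uniform margins to the model with copula density $c^\theta$, first margin $F_1(x)=x+\theta\chi(x)$, and other margins uniform. The joint density in the second model is

$$c\big(x_1+\theta\chi(x_1)-\theta,\,x_2,\dots,x_d\big)\,\{1+\theta\chi'(x_1)\}.$$

It equals $c(x)$ when $x_1\in[1/4,3/4]$. Otherwise, both $x_1$ and the shifted argument stay at distance at least $1/5$ from $1/2+\mathbb Z$. In that region $c=c_*$ is bounded, Lipschitz and at least $1/2$, so the two densities differ by $O(\theta)$. Their squared Hellinger distance is thus $O(1/n)$, and the two-point bound gives $R_n^{\rm unk}\gtrsim n^{-\kappa/2}$. This completes the proof of Theorem 2.

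### A.6 Proofs of Proposition 1 and Corollary 1

Let $\theta_i$ be a fixed smooth density with compact support in $(0,1)$, rescaled to $(0,\delta^{a_i})$. Put $\theta(u)=\prod_i\theta_i(u_i)$ and $\mu=\epsilon/n$, with $\epsilon$ small and fixed.

If $\nu>0$, take $\delta=n^{-1/\nu}$, so that $\theta/n$ is a block of scale $\delta$. The densities $1$ and $1-\mu+\mu\theta$ belong to $B(M)$. Their $L_1$ distance, and hence their squared Hellinger distance, is $O(1/n)$. The two-point bound gives $R_n^{\rm den}\gtrsim n^{-r}\delta^{1-r}=n^{-\kappa_0}$. Note that $\kappa_0\le0$ exactly when $t\le1/p-1/r$.

If moreover $p\ge1$ and $\nu\ge a$, replace the second density by

$$1+\mu\Big\{\theta(u)-\sum_i\theta_i(u_i)+d-1\Big\}.$$

This function has uniform margins, and it is nonnegative because $\mu\theta_i\lesssim\epsilon\delta^{\nu-a}\le\epsilon$. Each $\theta_i/n$ is a block, because $\nu-a_i+a_i/p\ge t$. The term $\theta$ dominates the others near its peak, so the same bound holds for $R_n^{\rm kn}$.

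If $\nu\le0$, then $\theta/n$ is a block for every $\delta$. Add to the constant $1-\epsilon$ a total of $n$ disjoint translates of such peaks, each of mass $\mu$, whose scales are distinct, sufficiently small terms $\delta_j\le1/n$. Perturb each peak by plus or minus a multiple of some $\psi_R$ of comparable shape and height. One sign costs $O(1/n)$ and contributes $\gtrsim n^{-r}\delta_j^{1-r}\ge1/n$ to Assouad's bound. Hence $R_n^{\rm den}\gtrsim1$, and Proposition 1 is proved.

In parts (a) and (b) of Corollary 1, the stated condition is $r<\rho$. If it holds, decrease $s_1$ until (A) is met. This enlarges the ball and leaves $\rho$ unchanged, so Theorem 2(i) gives consistency. If it fails, then $\rho\le2$ in (a) and $\rho\le1$ in (b). In either case (A) holds and Theorem 2(iii) applies. The statements about arbitrary densities follow from Proposition 1.

Part (c) is immediate if $\nu\le0$. If $0<\nu<a$, then (2) gives

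$$\kappa-\kappa_0=\frac{a-\nu}{a}\Big(\frac{r-1}{\nu}-p\Big),$$

which is positive when $r>p(1+t)$. If instead $r\le p(1+t)$, then $\nu\ge(1+t)(1-1/r)$, so that $\kappa_0\ge rt/(1+t)>\alpha$, contrary to the assumption. Thus $\min(\alpha,\kappa)>\kappa_0$, as required.

### A.7 Proof of Lemma 2

#### A.7.1 Case where $b\ge1$

A copula generated by a partition of unity is used, as in Pfeifer et al. (2016). Let $\phi\ge0$ be smooth and supported in $[-3/4,3/4]$, with integer translates summing to 1. Put

$$\Lambda(x)=\int_x^1y^{-b}dy,\qquad\phi_i(x)=\phi\{\Lambda(x)-i\},\qquad G_b(x,y)=\sum_{i\ge0}\frac{\phi_i(x)\phi_i(y)}{\int_0^1\phi_i}.$$

The $\phi_i$ sum to 1 on $(0,1]$, so both margins are uniform. Moreover, $\phi_0=1$ near $x=1$.

Let $x_i=\Lambda^{-1}(i)$. Since $|d\log x/d\Lambda|=x^{b-1}\le1$, one has $x\asymp x_i$ on the support of $\phi_i$. Hence this support has diameter $\asymp x_i^b$, and $\int\phi_i\asymp x_i^b$. For $l\ge1$, one has $|\Lambda^{(l)}(x)|\lesssim x^{1-b-l}\le x^{-lb}$, so that $|\phi_i^{(l)}|\lesssim x_i^{-lb}$. This gives (b) and the second half of (a).

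For each $x$, some $\phi_i(x)$ is at least $1/2$. Then $\phi_i(y)\ge1/4$ whenever $|y-x|\le\eta x^b$ with $\eta$ small, which gives the first half of (a).

#### A.7.2 Case where $b<1$

Let $\vartheta$ be smooth and nonincreasing, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Put

$$\Theta(y)=\int_0^y\vartheta,\qquad w(x)=\frac{x^{1-b}}{\Theta(x^{-b})},\qquad G_b(x,y)=\frac{\partial}{\partial x}\{w(x)\vartheta(yx^{-b})\}.$$

Both factors in the braces are nondecreasing in $x$, and $w'(x)\ge(1-b)x^{-b}/3$. Hence

$$G_b(x,y)\ge\tfrac13(1-b)x^{-b}\vartheta(yx^{-b}).$$

Also $G_b$ vanishes for $y\ge3x^b$, which proves (a).

The integral of $G_b$ in $x$ is $w(1)\vartheta(y)=1$. Its integral in $y$ is the derivative of $w(x)x^b\Theta(x^{-b})=x$, which is also 1. Furthermore, $G_b=1$ when $x^{-b}\le2$. Finally, $w$ is a multiple of $x^{1-b}$ near 0, and $yx^{-b}\le3$ on the support of $G_b$. Each derivative in $x$ therefore costs a factor $1/x$ and each derivative in $y$ a factor $x^{-b}$, which is (b).
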